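# Two Clients Suffice: Optimal Rates for Record-Level Private Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately $n\ge2$ clients with $m$ records each can find a stationary point of a smooth non-convex loss while keeping every record $(\varepsilon,\delta)$-differentially private from the server. Let $\rho=\sqrt d/(m\sqrt n\,\varepsilon)$, and let $\Delta$ bound the initial suboptimality. For $L$-smooth client losses with $\sigma$-sub-Gaussian gradient noise, the optimal squared gradient norm is $\widetilde\Theta(\sigma\sqrt{L\Delta}\,\rho)$, under explicit conditions on the parameters. A subsampled method attains it with no dependence on data heterogeneity. For $G$-Lipschitz, $L$-smooth records, the optimal value is $\widetilde\Theta((GL\Delta\rho^2)^{2/3})$, so private SPIDER is optimal. Both lower bounds hold for every interactive protocol, with unlimited computation and communication, already for two clients in polylogarithmic dimension. The best previous lower bound was the mean-estimation rate, of order $\rho^2$.

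## 1 Introduction

In cross-silo Federated Learning (FL), institutions holding many records train a model through a server they do not trust. Differential Privacy (DP) is usually enforced by clipping and perturbing every message. Most analyses of this procedure assume bounded gradients or bounded dissimilarity between clients.

Islamov et al. [1] removed these assumptions with Clip21-SGD2M, which combines clipping, error feedback and two momentum buffers. The buffers accumulate private information, so the noise is calibrated to a whole client, and the guarantee does not improve as clients acquire more records. They leave open whether their bound is tight, and whether amplification by subsampling is compatible with arbitrary heterogeneity.

The optimal record-level rate is unknown even with bounded gradients. Existing methods pay for each step of a long descent path. Existing lower bounds charge for a single mean estimate [2, 3]. Since a protocol only has to output the end of the path, and each client knows its own loss completely, paying for every step might be avoidable. We therefore ask:

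> *What is the best accuracy that any record-level private protocol can reach on smooth non-convex problems, and what role does heterogeneity play?*

**Our contributions.**

- Under the assumptions of [1], every private protocol has worst-case squared gradient norm $\widetilde\Omega(\sigma\sqrt{L\Delta}\,\rho)$ (Theorem 1). The classical rate of private SGD is therefore a limit of the problem itself.
- For Lipschitz and smooth records we prove the bound $\widetilde\Omega((GL\Delta\rho^2)^{2/3})$ (Theorem 2). This closes the gap left by Lowy et al. [2] for every $n\ge2$ and $m\ge1$. The statement is false for $n=1$.
- We match Theorem 1 with a method that is amplified by subsampling and whose rate contains no measure of heterogeneity (Theorem 3).

The size of the heterogeneity thus costs nothing. Its presence matters, because two different clients can hold secret shares of a loss that neither of them can see.

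### 1.1 Problem Formulation and Assumptions

Each record is a differentiable function $f_{ij}:\mathbb R^d\to\mathbb R$. We seek a stationary point of

$$f=\frac1n\sum_{i=1}^nf_i,\qquad f_i=\frac1m\sum_{j=1}^mf_{ij},\qquad\text{where } f(0)-\inf f\le\Delta .$$

The first two assumptions are those of [1], with stochastic gradients obtained by sampling a record. The third is the setting of [2].

**Assumption 1.** Each $f_i$ is $L$-smooth.

**Assumption 2.** For all $i$ and $x$, $\ \frac1m\sum_j\exp\big(\|\nabla f_{ij}(x)-\nabla f_i(x)\|^2/\sigma^2\big)\le e$.

**Assumption 3.** Each $f_{ij}$ is $G$-Lipschitz and $L$-smooth.

A *protocol* is a finite exchange of messages. Each message is an arbitrary function of the earlier messages and of its sender's data and private randomness. The transcript $\Pi$ contains all messages and public randomness, and it determines the output $\hat x$. There is no trusted aggregator and no channel hidden from the server.

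**Definition 1.** Laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A protocol is *private* if the laws of $\Pi$ on any two datasets that differ in one record are $(\varepsilon,\delta)$-close.

We take $\varepsilon\in(0,1]$. Privacy must hold whether or not the data satisfy Assumptions 1 and 2. Theorem 2 needs privacy only on datasets that satisfy Assumption 3. Inter-silo record-level DP [2] implies Definition 1, so our lower bounds apply to it.

### 1.2 Related Work

**Table 1.** Bounds on $\|\nabla f(\hat x)\|^2$, without logarithmic factors. Here $B=\max_i\|\nabla f_i(0)\|$. The method of [1] also protects entire clients.

| Result | Type | Bound | Setting |
|---|---|---|---|
| Noisy SGD [4, 5] | upper | $G\sqrt{L\Delta}\,\rho$ | bounded gradients |
| Clip21-SGD2M [1] | upper | $\sqrt{L\Delta}(\sqrt{L\Delta}+B+\sigma)\big(m\rho+(m\rho)^{2/3}\big)$ | Assumptions 1, 2 |
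| **Theorem 3** | upper | $\sigma\sqrt{L\Delta}\,\rho$ | Assumptions 1, 2 |
| **Theorem 1** | lower | $\sigma\sqrt{L\Delta}\,\rho$ | Assumptions 1, 2, all protocols |
| Private SPIDER [2] | upper | $(GL\Delta\rho^2)^{2/3}+G^2\rho^2$ | Assumption 3 |
| Lowy et al. [2] | lower | $G^2\rho^2$ | Assumption 3, sequential or compositional protocols |
| **Theorem 2** | lower | $(GL\Delta\rho^2)^{2/3}$ | Assumption 3, all protocols |

**Differential Privacy.** Arora et al. [3] obtain the same gap of exponents with a trusted curator. Menart and Nikolov [6] prove lower bounds on gradient complexity for convex problems with private oracles. Islamov et al. [7] extend the line of work in [1] to Byzantine clients. Separations between two-party and central DP go back to McGregor et al. [8].

**Hard Landscapes.** Query lower bounds for stationary points are known in high dimension [9] and in low dimension [10, 11]. They restrict access to the loss, whereas our clients see their entire functions. We borrow the resampling of the tail of a hidden path from Aaronson [12], and the comparison with a union of two paths from Göös and Pitassi [13]. Babichenko et al. [14] split a local-search instance between two parties to bound communication, which our model does not restrict.

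**Information Bounds.** Lemma 1 is a variant of the score attack [15, 16]. Additivity of Fisher information across clients appears in [17], and inequality (7) is due to Bar-Yossef et al. [18]. The new ingredients are their combination in Lemma 2 and a landscape that can be secret-shared.

## 2 Lower Bounds for Arbitrary Private Protocols

Call $(d,\delta)$ *admissible* for $\kappa\ge1$ if

$$d\ge C\log^2(2\kappa)\qquad\text{and}\qquad\delta\le\frac{\varepsilon^4}{C\kappa^4d^2},$$

where $C$ is a large absolute constant. In this section $\widetilde\Omega$ hides a fixed power of $\log(nmd\kappa)$.

**Theorem 1.** *Let $n\ge2$ and $0<\sigma\le\sqrt{L\Delta}\min\{1/\rho,\ m^2\rho\}$. Let $(d,\delta)$ be admissible for $\kappa=\sqrt{L\Delta}/(\sigma\rho)$. For every private protocol there is a dataset satisfying Assumptions 1 and 2 on which, with probability at least $3/4$,*

$$\|\nabla f(\hat x)\|^2\ge\widetilde\Omega\big(\sigma\sqrt{L\Delta}\,\rho\big).$$

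The first restriction on $\sigma$ says that the bound is at most of the order $L\Delta$ attained by $\hat x=0$. The second reads $\sigma/\sqrt{L\Delta}\le m\sqrt{d/n}/\varepsilon$, which is mild in cross-silo FL.

**Theorem 2.** *Let $n\ge2$ and $G^2\rho\le L\Delta\le G^2/\rho^2$. Let $(d,\delta)$ be admissible for $\kappa=(L\Delta/(G^2\rho))^{2/3}$. For every private protocol there is a dataset satisfying Assumption 3 on which, with probability at least $3/4$,*

$$\|\nabla f(\hat x)\|^2\ge\widetilde\Omega\big((GL\Delta\rho^2)^{2/3}\big).$$

In this range the first term of the SPIDER bound in Table 1 dominates, so Theorem 2 is tight up to logarithms.

*Proof sketch.* We build a landscape that behaves like a binary counter. It is a sum of localized features, selected from a public dictionary by $K\approx\kappa$ random keys. Every approximate stationary point reveals the last key.

The clients form two teams. For each feature in the dictionary, the first team's records encode a random unit vector in the plane. The second team's records encode the same vector if the feature is selected, and its negative otherwise. Neither team's data alone says anything about the keys.

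Rotating both vectors together keeps the selection unchanged, and privacy bounds the total Fisher information about these rotations. A transcript that does not notice a joint rotation by $\pi$ cannot notice a rotation by one team either. Hence the protocol is sensitive to only a limited number of features. Resampling the keys from a random time onward shows that finding the last key requires sensitivity of order $K$. Taking $\widetilde\Theta(d)$ copies gives the dimension factor. Full proofs are in Appendices B–D.

**Two clients are necessary.** Under Assumption 3, gradient flow reaches a point with gradient norm at most $a$ within distance $\Delta/a$ of the origin. A single client can run the exponential mechanism [19] on an $(a/L)$-net of that ball. The score $\|\nabla f\|$ has sensitivity $2G/m$, so this gives gradient norm $\widetilde O(Gd/(m\varepsilon))$. For $G=L=\Delta=\varepsilon=1$ and admissible $d=\mathrm{polylog}(m)$, the squared norm is therefore $\widetilde O(m^{-2})$ with one client and $\widetilde\Omega(m^{-4/3})$ with two.

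## 3 Gated-SGD: New Method and Theoretical Results

Under Assumption 2, a client's gradients are close to one another, however large they are. The client can test this privately and then release an average that needs no clipping center. We adapt the weighted averages of FriendlyCore [20] and of Asi and Liu [21], and charge the tests as in [22].

For a batch $\mathcal S$ of $b$ records with gradients $g_j$ at the current point, put

$$w_j=\Big(\tfrac2b\big|\{l\in\mathcal S:\|g_l-g_j\|\le\tau\}\big|-1\Big)_+,\qquad W(\mathcal S)=\sum_{j\in\mathcal S}w_j,\qquad\hat g(\mathcal S)=\frac{\sum_{j}w_jg_j}{W(\mathcal S)},$$

with $\hat g=0$ if $W=0$.

**Algorithm 1 (Gated-SGD).** Start at $x^0=0$. For $t=0,\dots,T-1$:

1. Each client draws two independent uniform $b$-subsets $\mathcal S,\mathcal T$ of its records and evaluates their gradients at $x^t$.
2. If $W(\mathcal T)+\mathrm{Lap}(3)\le3b/4$, the client aborts and sends nothing more.
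3. Otherwise it sends $g_i^t=\hat g(\mathcal S)+\mathcal N(0,\sigma_\omega^2I)$.
4. The server sets $x^{t+1}=x^t-\frac\gamma n\sum_ig_i^t$.

**Theorem 3.** *Let $\alpha,\delta\in(0,1)$ and $\iota=\log(16nT/(\delta\alpha))$. Suppose $C\iota\le b\le m\varepsilon/(C\iota)$, and set*

$$\tau=2\sigma\sqrt{1+\log m},\qquad\sigma_\omega=C\tau\iota\Big(\frac1b+\frac{\sqrt T}{m\varepsilon}\Big).$$

*On every dataset and against every server, each client's messages are $(\varepsilon,\delta)$-DP for its records. Under Assumptions 1 and 2, no client aborts with probability at least $1-\alpha$. Conditionally on this event, a suitable stepsize gives*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\widetilde O\left(\frac{L\Delta}T+\sigma\sqrt{L\Delta}\Big(\frac1{\sqrt{nbT}}+\frac{\sqrt d}{b\sqrt{nT}}+\rho\Big)\right).$$

*Proof sketch.* Wherever the test can plausibly pass, $\hat g$ has sensitivity $O(\tau/b)$ on almost all batches. Clients keep no buffers, so subsampling amplifies each release. All tests together cost $O(\iota b/m)$ in privacy, because at most one of them fails. See Appendix E.

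**Corollary 1.** *Assume the conditions of Theorem 1 and $m\varepsilon\ge C\log^2(nm\kappa/\delta)$. Under Assumptions 1 and 2, the smallest squared gradient norm that a private protocol can guarantee with probability $1/2$ is*

$$\widetilde\Theta\left(\frac{\sigma\sqrt{L\Delta d}}{m\sqrt n\,\varepsilon}\right),$$

*where the hidden factors also include powers of $\log(1/\delta)$.*

*Proof.* Use Theorem 1 for the lower bound. For the upper bound, use Theorem 3 with $\alpha=1/4$ and $T=\lceil\kappa\rceil+m^2$, output a random iterate, and apply Markov's inequality. ∎

## 4 Conclusion and Future Work

Once the data are split between two parties, the rates of private SGD and private SPIDER are optimal under their respective assumptions. The first is attainable with subsampling under arbitrary heterogeneity. Our results leave open (i) the optimal rate with a trusted curator or secure aggregation, where Lemma 2 does not apply; (ii) the logarithmic factors and larger $\delta$; and (iii) the parameter ranges excluded from Corollary 1.

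## A Notation

We write $\mathrm{TV}$ for total variation distance and $\mathsf H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. They satisfy $\mathsf H^2\le\mathrm{TV}$ and $\mathrm{TV}^2\le2\mathsf H^2$. Constants in $O(\cdot)$ are absolute.

We use the standard *rectangle property* of protocols: if the clients' inputs are independent, they remain independent conditionally on the transcript. It holds because, given the past, each message depends on one party only.

## B Useful Lemmas

**Lemma 1.** *Let $(X,\Pi)$ be such that the laws of $\Pi$ given $X=x$ and given $X=x'$ are $(\varepsilon,\delta)$-close for all $x,x'$. Let $s_u(X)$, for $u$ in a finite set, be independent $\mathcal N(0,\nu^{-2})$ variables. Then there are $\omega_u\ge0$ with $\sum_u\omega_u\le6\varepsilon^2/\nu^2$ and*

$$\mathbb E\big[\mathbb E[s_u\mid\Pi]^2\big]\le\omega_u+14\sqrt\delta/\nu^2.$$

*Proof.* Let $P$ be the joint law and $Q$ the product of its marginals. Since $Q$ arises by generating $\Pi$ from an independent copy of $X$, the two laws are $(\varepsilon,\delta)$-close.

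Let $\varrho$ be the ratio of their densities, clamped to $[e^{-\varepsilon},e^\varepsilon]$, and let $R=P-\varrho Q$. Then $R=(P-e^\varepsilon Q)_+-(e^{-\varepsilon}Q-P)_+$. Hence $|R|$ has mass at most $2\delta$, and $|R|\le P+Q$.

Put $G_u(\pi)=\mathbb E_X[(\varrho(X,\pi)-1)s_u(X)]$. Bessel's inequality gives $\sum_uG_u^2\le(e^\varepsilon-1)^2/\nu^2\le3\varepsilon^2/\nu^2$. For any $\zeta$ with $\mathbb E\zeta(\Pi)^2=1$, Hölder's inequality gives

$$\mathbb E_P[s_u\zeta]=\mathbb E[G_u\zeta]+\int s_u\zeta\,dR\le(\mathbb EG_u^2)^{1/2}+2^{1/2}(6\nu^{-4})^{1/4}(2\delta)^{1/4}.$$

Take the supremum over $\zeta$, square, and set $\omega_u=2\mathbb EG_u^2$. ∎

**Sharing a set.** Split the clients into two teams of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Fix a finite set $\mathcal V$, a subset $S\subseteq\mathcal V$, an integer $m'\le m$ and $\nu>0$.

Draw independent uniform angles $\vartheta_u$, $u\in\mathcal V$, and put $\mu_u=(\cos\vartheta_u,\sin\vartheta_u)$. Each client receives $m'$ *labels* $\xi\in(\mathbb R^2)^{\mathcal V}$. Given $\vartheta$, all labels are independent Gaussians with covariance $\nu^2I$ and the following means:

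- In the first team, $\mathbb E\xi_u=\mu_u$.
- In the second team, $\mathbb E\xi_u=\mu_u$ for $u\in S$, and $\mathbb E\xi_u=-\mu_u$ otherwise.

Each label determines one record through a fixed map, and the other records are fixed. Let $Q^S_\vartheta$ be the law of the transcript of a private protocol given $\vartheta$. Put $Q^S=\mathbb E_\vartheta Q^S_\vartheta$ and $\mathcal B=nm'^2\varepsilon^2/\nu^2$.

**Lemma 2.** *For every $S$ there are $\omega_u(S)\ge0$ with $\sum_u\omega_u(S)\le6\mathcal B$ such that, for every $E\subseteq\mathcal V\setminus S$,*

$$\mathrm{TV}(Q^S,Q^{S\cup E})^4\le4\pi^2\sum_{u\in E}\Big(\omega_u(S)+14\mathcal B\sqrt\delta/\varepsilon^2\Big).\tag{1}$$

*Proof.* **Step 1: Fisher information.** Fix $\vartheta$. Let $s_{iju}$ be the derivative in $\vartheta_u$ of the log-density of label $j$ of client $i$. These are independent $\mathcal N(0,\nu^{-2})$ variables. Put

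$$s_{iu}=\sum_js_{iju},\qquad g_u=\sum_i\mathbb E[s_{iu}\mid\Pi].\tag{2}$$

For $i\ne i'$, the rectangle property gives $\mathbb E\big[\mathbb E[s_{iu}|\Pi]\,\mathbb E[s_{i'u}|\Pi]\big]=\mathbb E[s_{iu}s_{i'u}]=0$. Therefore

$$\mathbb Eg_u^2\le m'\sum_{i,j}\mathbb E\big[\mathbb E[s_{iju}\mid\Pi]^2\big].\tag{3}$$

Lemma 1 applies to each label, because the other labels are independent of it. Let $J_u$ be the average of $\mathbb Eg_u^2$ over $\vartheta$. We obtain

$$J_u\le\omega_u(S)+14\mathcal B\sqrt\delta/\varepsilon^2,\qquad\sum_u\omega_u(S)\le6\mathcal B.\tag{4}$$

**Step 2: rotating both teams.** Let $\varsigma$ have independent uniform signs on $E$ and zeros elsewhere. Along the path $\vartheta+t\varsigma$, every test $\zeta(\Pi)\in[0,1]$ satisfies

$$\frac d{dt}\mathbb E\zeta(\Pi)=\mathbb E\Big[\big(\zeta(\Pi)-\tfrac12\big)\sum_{u\in E}\varsigma_ug_u\Big],\tag{5}$$

where $g_u$ is computed at $\vartheta+t\varsigma$. For each $t$, this angle vector is uniform and independent of $\varsigma$. Hence the average of $|\sum_u\varsigma_ug_u|$ is at most $(\sum_{u\in E}J_u)^{1/2}$. At $t=\pi$ the path reaches $\vartheta'=\vartheta+\pi\mathbf 1_E$ modulo $2\pi$, whatever the signs are. Thus

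$$\mathbb E_\vartheta\mathrm{TV}(Q^S_\vartheta,Q^S_{\vartheta'})\le\frac\pi2\Big(\sum_{u\in E}J_u\Big)^{1/2}.\tag{6}$$

**Step 3: rotating one team.** Let $P_{xy}$ be the transcript law when the teams have mean vectors $x$ and $y$. Its density with respect to $P_{00}$ is the conditional expectation, given $\Pi$, of the likelihood ratio of the labels. By the rectangle property it factors as $a_xb_y$. Integrating

$$(a_x+a_{x'})\sqrt{b_yb_{y'}}\ge2\sqrt{a_xb_ya_{x'}b_{y'}}$$

gives

$$\mathsf H^2(P_{xy},P_{xy'})+\mathsf H^2(P_{x'y},P_{x'y'})\le2\mathsf H^2(P_{xy},P_{x'y'}).\tag{7}$$

Take $P_{xy}=Q^S_\vartheta$ and $P_{x'y'}=Q^S_{\vartheta'}$. Then $y'$ is $y$ negated on $E$, so $P_{xy'}=Q_\vartheta^{S\cup E}$. It follows that

$$\mathrm{TV}(Q^S_\vartheta,Q^{S\cup E}_\vartheta)^2\le4\,\mathrm{TV}(Q^S_\vartheta,Q^S_{\vartheta'}).$$

Average over $\vartheta$, use convexity, and insert (6) and (4). ∎

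## C The Hard Landscape

Let $h$ be a sufficiently large integer, $K=2^h-1$ and $\eta=h^{-4}$.

### C.1 One Digit

Choose a set $\mathcal W\subseteq\{\pm(8h)^{-1/2}\}^{8h}$ of $K$ *keys* with pairwise inner products at most $1/2$. By Hoeffding's inequality each key excludes at most a fraction $e^{-h}$ of the cube, so a greedy choice works.

For $z\in\mathbb R^{8h}$ write $r=\|z\|$ and $c_w=\langle w,z\rangle/r$. The cones $\{c_w\ge0.9\}$ are disjoint, since $\|w+w'\|\le\sqrt3<1.8$. Put $\psi(c)=(10c-9)_+^4$.

Fix a smooth $\varphi$ with $\varphi=0$ on $(-\infty,1]$, $\varphi'>0$ on $(1,2)$ and $\varphi=1$ on $[2,\infty)$, such that $\sqrt{1-\varphi^2}$ is also smooth. The sine of a smooth step from $0$ to $\pi/2$ has these properties. Set $D_0=h$, and for $\ell=1,\dots,h$ define

$$R_\ell=\frac{D_{\ell-1}}h,\qquad H_\ell(r)=D_{\ell-1}\varphi\Big(\frac r{R_\ell}\Big)^2+A\sum_\Lambda\Lambda\,\varphi\Big(\frac r\Lambda\Big)^2,\qquad D_\ell=D_{\ell-1}+\max H_\ell.$$

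Here $\Lambda$ ranges over the integer powers of $\sqrt2$ in $[\eta/4,8R_\ell]$. Every $r\in[\eta/2,8R_\ell]$ has $r/\Lambda\in[2^{1/4},2^{3/4}]$ for some such $\Lambda$. So a large absolute constant $A$ ensures

$$H_\ell'(r)\ge3+D_{\ell-1}\frac d{dr}\varphi(r/R_\ell)^2\qquad\text{on }[\eta/2,8R_\ell].\tag{8}$$

Integrating gives $H_\ell(r)\ge r$ on $[\eta,16R_\ell]$. Also $0\le H_\ell'=O(h)$, and $H_\ell$ is constant beyond $16R_\ell$. Finally $D_\ell\le(2+O(1/h))D_{\ell-1}$, so $D_h=O(hK)$.

Define *gates* and *valleys* by

$$\Gamma_{\ell,0}=1-\varphi(r/R_\ell)^2,\qquad\Gamma_{\ell,w}=\varphi\big(r/(3R_\ell)\big)^2\varphi(4\psi(c_w))^2,\qquad V_{\ell,w}=\psi(c_w)H_\ell(r).$$

The gates of one level have pairwise disjoint supports.

Let $\chi(z)=\lambda(r)z/r$, where $\lambda(r)=\eta\lambda_0(r/\eta)$. Here $\lambda_0$ is a fixed smooth nondecreasing function with $\lambda_0(t)=2t$ on $[0,1]$ and $\lambda_0=3$ on $[2,\infty)$.

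**Lemma 3.** *Let $U^-,U^+\in[0,D_{\ell-1}]$ and $g\in[0,1]$ be constants, and put*

$$\Phi(z)=\sqrt{\eta^2+r^2}-U^-\Gamma_{\ell,0}(z)-U^+\Gamma_{\ell,w}(z)-V_{\ell,w}(z)-g\langle w,\chi(z)\rangle.$$

*If $\|\nabla\Phi(z)\|\le h^{-2}$, then either $\Gamma_{\ell,w}(z)=1$, or $\Gamma_{\ell,0}(z)=1$ and $g<1$.*

*Proof.* Write $c=c_w$ and drop the index $\ell$.

Suppose $r\le\eta$. The gates are locally constant, $\Gamma_0=1$, and $V_w$ is nondecreasing in direction $w$. If $g=1$, then $\partial_w\Phi\le1-2=-1$, which is excluded. So $g<1$.

For $r\ge\eta$, the first term of $\Phi$ has radial derivative in $[0.7,1]$. This excludes $r\ge16R$, where no other term varies with $r$.

Now let $\eta\le r\le16R$. All subtracted terms are nondecreasing in $c$, so the tangential gradient has norm at least

$$\frac{\sqrt{1-c^2}}r\big(\psi'(c)H(r)+g\lambda(r)\big).\tag{9}$$

With $t=(10c-9)_+$, this is at least $12t^3\sqrt{1-t}$. Hence one of two cases holds.

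*Case $t>1/2$ and $\psi\ge1-h^{-2}$.* If $r\le6R$, then (8) gives

$$\partial_r\Phi\le1+(H'-3)-\psi H'\le-2+O(1/h),$$

which is excluded. So $r>6R$, and $\Gamma_w=1$.

*Case $t\le1/2$ and $\psi\le h^{-2}$.* Here $c\le0.95$ and $\Gamma_w$ vanishes locally, so $\partial_r\Phi\ge0.7-O(1/h)-gc\lambda'(r)$. This forces $c>0$ and $r\le2\eta$. In particular $\Gamma_0=1$ and $\lambda(r)\ge r$. If $g=1$, then (9) is at least $\sqrt{1-0.95^2}>0.3$, which is excluded. ∎

### C.2 The Counter

A *state* is a vector $s\in(\mathcal W\cup\{0\})^h$. Its *time* is $\sum_\ell2^{\ell-1}\mathbf 1[s_\ell\ne0]$. For $t\in[K]$, let $\ell(t)\in[h]$ be the position of the lowest nonzero binary digit of $t$.

For $z=(z_1,\dots,z_h)\in(\mathbb R^{8h})^h$, put $\Gamma_s(z)=\prod_\ell\Gamma_{\ell,s_\ell}(z_\ell)$. The dictionary $\mathcal U$ contains the following *features* for each $t\in[K]$, where $\ell=\ell(t)$.

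- For each state $s$ of time $t$, a valley feature
$$v_s(z)=V_{\ell,s_\ell}(z_\ell)\prod_{\ell'>\ell}\Gamma_{\ell',s_{\ell'}}(z_{\ell'}).$$
- For each state $s$ of time $t-1$, each $j\in[8h]$ and each sign, a guide feature
$$v_{s,j,\pm}(z)=\Gamma_s(z)\big(5\eta\pm\chi_j(z_\ell)/\sqrt{8h}\big).$$

Note that $\log|\mathcal U|=O(h^2)$.

A key sequence $\mathbf w\in\mathcal W^K$ drives a binary counter. Start at $s^0=0$. Obtain $s^t$ from $s^{t-1}$ by writing $w_t$ in position $\ell(t)$ and zeros below it. Let $S(\mathbf w)$ consist of the features $v_{s^t}$ and $v_{s^{t-1},j,\mathrm{sign}(w_{t,j})}$, over all $t$ and $j$. The guides of step $t$ sum to

$$\Gamma_{s^{t-1}}(z)\big(40\eta h+\langle w_t,\chi(z_{\ell(t)})\rangle\big),\tag{10}$$

so they push toward $w_t$ once the counter is in state $s^{t-1}$. Define

$$\Psi_{\mathbf w}(z)=\sum_\ell\sqrt{\eta^2+\|z_\ell\|^2}-\sum_{u\in S(\mathbf w)}v_u(z).$$

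**Lemma 4.** *If $\|\nabla\Psi_{\mathbf w}(z)\|\le h^{-2}/2$, then $z_1$ lies in the cone of $w_K$.*

*Proof.* Arrange $[K]$ as a binary tree with root $2^{h-1}$. A node $t$ of level $\ell=\ell(t)\ge2$ has children $t^\pm=t\pm2^{\ell-2}$. Define

$$U_t=\Gamma_{\ell,0}(z_\ell)U_{t^-}+V_{\ell,w_t}(z_\ell)+\Gamma_{\ell,w_t}(z_\ell)U_{t^+},$$

with $U_{t^\pm}=0$ at level one. Then $U_t$ depends only on $z_1,\dots,z_\ell$, and $0\le U_t\le D_\ell$ by induction. The selected valley features in the subtree of $t$ sum to $U_t\prod_{\ell'>\ell}\Gamma_{\ell',s^t_{\ell'}}$.

We walk down from the root, maintaining that this product of gates equals one at the current node $t$. Valley features outside its subtree then either do not depend on $z_\ell$ or contain a vanishing gate of a higher level.

In (10), differentiating the gates in $z_\ell$ contributes $O(\eta h)=O(h^{-3})$ in total, since the $\Gamma_s$ have disjoint supports. Differentiating $\chi(z_\ell)$ contributes only for step $t$. Hence $\nabla_{z_\ell}\Psi_{\mathbf w}$ is within $O(h^{-3})$ of $\nabla\Phi(z_\ell)$ from Lemma 3, with

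$$w=w_t,\qquad U^\pm=U_{t^\pm},\qquad g=\Gamma_{s^{t-1}}(z).$$

If $\Gamma_{\ell,w_t}(z_\ell)=1$, turn right. Otherwise $\Gamma_{\ell,0}(z_\ell)=1$ and $\Gamma_{s^{t-1}}(z)<1$, and we turn left. Both turns preserve the invariant, and the turn at level one ends the walk.

Suppose the last left turn occurs at $t$. The subsequent right turns occur at $t-2^{\ell-2},\dots,t-2,t-1$. Their keys are exactly the entries of $s^{t-1}$ below position $\ell$. So $\Gamma_{s^{t-1}}(z)=1$, a contradiction. All turns are therefore right turns, and the last one gives $\Gamma_{1,w_K}(z_1)=1$. ∎

**Lemma 5.** *Fix $\mathbf w$. Choose $t_0\in[K]$ uniformly, and obtain $\mathbf w'$ by resampling $w_{t_0},\dots,w_K$ independently and uniformly. Every $u\notin S(\mathbf w)$ belongs to $S(\mathbf w')$ with probability at most $2/K$.*

*Proof.* Suppose the state of $u$ is not one of $s^0,\dots,s^K$. Then one specified key must be resampled to one specified value, which has probability at most $1/K$.

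Otherwise $u$ is a guide at some $s^{t-1}$ with the wrong sign, and we need $t_0\le t$. The case $t_0=t$ has probability $1/K$. If $t_0<t$, the resampled $w'_{t-1}$ must equal $w_{t-1}$, because $s^{t-1}$ contains this key. This has probability $1/K$. ∎

### C.3 Making the Landscape Linear in the Labels

**Lemma 6.** *There are $d_0=\Theta(h^2)$, $\Xi=h^{O(1)}$ and functions $F(y;\xi)=F_0(y)+F_1(y;\xi)$ on $\mathbb R^{d_0}$, with $F_1$ linear in $\xi\in(\mathbb R^2)^{\mathcal U}$, that satisfy the following. Write $|\xi|=\max_u\|\xi_u\|$.*

1. *$F_0$ is $\Xi$-Lipschitz and $\Xi$-smooth. So is $F_1(\cdot;\xi)$ when $|\xi|\le1$.*
2. *If $|\xi|\le2$, then $F(0;\xi)-\inf F(\cdot;\xi)\le\Xi K$.*
3. *There is a fixed decoder $\hat w(y)$ with this property. Suppose $\|\xi_u^*\|=\mathbf 1[u\in S(\mathbf w)]$ for all $u$, $|\xi-\xi^*|\le1/\Xi$ and $\|\nabla F(y;\xi)\|\le1/\Xi$. Then $\hat w(y)=w_K$.*

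*Proof.* Split each valley feature according to the terms of $H_\ell$. The *type* of a resulting piece is its level together with that term. The type of a guide is $(\ell,j,\pm)$. There are $O(h^2)$ types $k$, and pieces of one type have disjoint supports. We can write

$$v_u=\sum_k\frac{\Lambda_k}2p_{u,k}^2,\qquad0\le p_{u,k}\le1,\qquad\|\nabla p_{u,k}\|,\ \mathrm{Lip}(\nabla p_{u,k})\le\frac{h^{O(1)}}{\Lambda_k},\tag{11}$$

where $\Lambda_k$ is $2D_{\ell-1}$, $2A\Lambda$ or $16\eta$, according to the type.

To verify (11), note that each $p_{u,k}$ is a product of $O(h)$ factors bounded by one.

- The square root of a gate of level $\ell'$ has first and second derivatives $O(1/R_{\ell'})$, since $R_{\ell'}\ge1$.
- The factor $(10c_w-9)_+^2\varphi(r/\Lambda)$ has gradient $O(1/\Lambda)$, with Lipschitz constant $O(1/\Lambda^2)$. Here $\eta/4\le\Lambda\le8R_\ell$, which includes the scale $R_\ell=D_{\ell-1}/h$. The accompanying gates have $R_{\ell'}\ge R_\ell$.
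- For guides, $5\eta\pm\chi_j/\sqrt{8h}$ lies in $[2\eta,8\eta]$, so its square root has derivatives $\eta^{-O(1)}$.

Add a register $\phi_k\in\mathbb R^2$ for each type, and let $y=(z,\phi)$. Let $\mathrm{hub}$ be the Huber function with $\mathrm{hub}(0)=0$ and derivative $\max\{-2,\min\{t,2\}\}$, summed over coordinates. Let $\mathrm{sat}$ be a fixed smooth coordinatewise map that is the identity on $[-2,2]$ and is constant beyond $\pm3$, with $0\le\mathrm{sat}'\le1$. Put $A_k(z;\xi)=\sum_up_{u,k}(z)\xi_u$ and

$$F_0=\sum_\ell\sqrt{\eta^2+\|z_\ell\|^2}+\sum_k\Lambda_k\,\mathrm{hub}\Big(\frac{\phi_k}{\Lambda_k}\Big),\qquad F_1=-\sum_k\Lambda_k\Big\langle\mathrm{sat}\Big(\frac{\phi_k}{\Lambda_k}\Big),A_k(z;\xi)\Big\rangle.$$

Claims 1 and 2 follow from (11), disjointness of supports, and $\Omega(\eta)\le\Lambda_k\le O(hK)$.

For claim 3, suppose that $|\xi-\xi^*|$ and $\|\nabla F(y;\xi)\|$ are at most $\theta$. By linearity, $\|\nabla F(y;\xi^*)\|\le h^{O(1)}\theta$. Write $A_k=A_k(z;\xi^*)$, so that $\|A_k\|\le1$.

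If a coordinate of $\phi_k/\Lambda_k$ had absolute value at least $2$, the corresponding partial derivative would have absolute value at least $1$. For small $\theta$ we therefore have $\nabla_{\phi_k}F(y;\xi^*)=\phi_k/\Lambda_k-A_k$, and so $\|\mathrm{sat}(\phi_k/\Lambda_k)-A_k\|\le h^{O(1)}\theta$.

Disjointness of supports gives

$$\sum_k\frac{\Lambda_k}2\|A_k\|^2=\sum_{u\in S(\mathbf w)}v_u.$$

Differentiating this identity and using (11) yields $\|\nabla_zF(y;\xi^*)-\nabla\Psi_{\mathbf w}(z)\|\le h^{O(1)}\theta$. Take $\theta=1/\Xi$, where $\Xi$ is a large enough power of $h$. By Lemma 4, the key whose cone contains $z_1$ is $w_K$. ∎

## D Proof of Theorems 1 and 2 (Lower Bounds)

**Parameters.** Let $c_0$ be a small absolute constant, and let $h_0$ be large in terms of $c_0$. Take the least $h\ge h_0$ with $K=2^h-1\ge\kappa$, so that $K=\Theta(\kappa)$. Admissibility gives $N=\lfloor d/d_0\rfloor\ge1$ and $\sqrt\delta\le\varepsilon^2/(K^2d)$. Set

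$$M=\frac{m\sqrt n\,\varepsilon}{\sqrt{c_0KN}}=\widetilde\Theta\Big(\frac1{\rho\sqrt\kappa}\Big),\qquad m'=\min\{m,\lceil m/M\rceil\},\qquad\nu=\frac{m'M}m.$$

Then $\mathcal B=c_0KN\ge1$ and $\nu\le1+M/m$.

**The instance.** Draw $N$ independent uniform key sequences $\mathbf w^e$. Share the set $S=\{(e,u):u\in S(\mathbf w^e)\}\subseteq[N]\times\mathcal U$ as in Appendix B.

Let $a,\beta>0$ be scales, chosen below. Split $x$ into blocks $x_e\in\mathbb R^{d_0}$, ignoring leftover coordinates, and put $y_e=\beta\sqrt N\,x_e/a$. In a team of size $n'$, a label $\xi$ defines the record

$$\frac{a^2}{\beta N}\sum_{e=1}^N\Big(F_0(y_e)+\frac{nm}{2n'm'}F_1(y_e;\xi^e)\Big).\tag{12}$$

The other $m-m'$ records of each client use $\xi=0$. Before forming (12), we project every planar component of a label onto the disc of radius $1+\nu t_*$, where $t_*=C\sqrt{\log(nmN|\mathcal U|)}$.

Let $\bar\xi$ be the average of the two team averages of the projected labels. Then

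$$f(x)=\frac{a^2}{\beta N}\sum_eF(y_e;\bar\xi^e),\qquad\|\nabla f(x)\|^2=\frac{a^2}N\sum_e\|\nabla F(y_e;\bar\xi^e)\|^2.\tag{13}$$

**The good event.** Put $\xi^*_u=\mu_u\mathbf 1[u\in S]$. Let $\mathcal G$ be the event that no projection is active and $|\bar\xi-\xi^*|\le1/\Xi$. Without projection, the coordinates of $\bar\xi-\xi^*$ are centered Gaussians of variance at most $2\nu^2/(nm')$.

We claim that $nm'/\nu^2\ge\sqrt{\mathcal B}/2$. Indeed $\sqrt n\,m'/\nu\ge\sqrt{\mathcal B}$, which proves the claim when $\nu\le2$. If $\nu>2$, then $m'=1$ and $nm'/\nu^2\ge\mathcal B$.

Now $\mathcal B=c_0(2^h-1)N$, whereas $\Xi^2\log(N|\mathcal U|)=h^{O(1)}(1+\log N)$. Gaussian tails and a union bound therefore give $\Pr(\mathcal G)\ge0.9$ for $h\ge h_0$.

**Regularity.** If $m'=m$, then $\nu=M$. If $m'<m$, then $m/m'\le M$ and $\nu m/m'=M$. In both cases Lemma 6 gives the following.

- Every record is $\widetilde O(a(1+M))$-Lipschitz and $\widetilde O(\beta(1+M))$-smooth, whatever its label.
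- Every $f_i$ is $\widetilde O(\beta(1+M/m))$-smooth.
- On $\mathcal G$, we have $f(0)-\inf f\le\widetilde O(\kappa a^2/\beta)$.
- Include in $\mathcal G$ the event that every planar component of every label is within $\nu t_*$ of its mean; the same union bound covers it. On $\mathcal G$ we then have $\|\nabla f_{ij}-\nabla f_i\|\le\widetilde O(aM)$ everywhere.

**The last keys stay hidden.** Choose $e\in[N]$ uniformly. Resample the tail of $\mathbf w^e$ as in Lemma 5, and call the resulting set $S'$. Given the original keys, each element outside $S$ lies in $S'$ with probability at most $2/(KN)$. Also $|S'\setminus S|\le K(8h+1)\le Kd/N$. Hence

$$\mathbb E\sum_{u\in S'\setminus S}\Big(\omega_u(S)+\frac{14\mathcal B\sqrt\delta}{\varepsilon^2}\Big)\le12c_0+14c_0=26c_0.$$

The pair $(S,S')$ is exchangeable. The triangle inequality, (1) and Jensen's inequality give

$$\mathbb E\,\mathrm{TV}(Q^S,Q^{S'})\le2\,\mathbb E\,\mathrm{TV}(Q^S,Q^{S\cup S'})\le2(104\pi^2c_0)^{1/4}\le\frac1{20}$$

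for small $c_0$. Only privacy is used on the input $S\cup S'$, so it need not define a hard landscape.

The last key is always resampled, so $w_K^e$ is independent of $(e,S')$. A transcript drawn from $Q^{S'}$ guesses it with probability at most $1/K\le1/20$. For the actual transcript, with output blocks $\hat y_e$, it follows that

$$\Pr\big(\hat w(\hat y_e)=w_K^e\big)\le0.1.$$

Let $\mathcal E$ be the event $\|\nabla f(\hat x)\|^2\le a^2/(2\Xi^2)$. On $\mathcal E\cap\mathcal G$, equation (13) and Lemma 6 show that at least half of the blocks decode correctly. Thus $\Pr(\mathcal E\cap\mathcal G)\le0.2$, and $\Pr(\mathcal E\mid\mathcal G)<1/4$. On some dataset arising in $\mathcal G$, therefore,

$$\|\nabla f(\hat x)\|^2\ge\widetilde\Omega(a^2)\quad\text{with probability at least }3/4.$$

It remains to choose the scales. In both cases we fix the polylogarithmic factor in $\beta$ first, and then make the one in $a$ small enough.

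**Theorem 1.** Here $1/(\rho^2\kappa)=\sigma/(\rho\sqrt{L\Delta})\le m^2$, so $M=\widetilde O(m)$. Take

$$\beta=L/\mathrm{polylog},\qquad a^2=\sigma\rho\sqrt{L\Delta}/\mathrm{polylog}.$$

Each $f_i$ is then $L$-smooth. Up to logarithms, $aM$ equals $\sigma$ and $\kappa a^2/\beta$ equals $\Delta$. So the gap is at most $\Delta$ and the gradient noise is at most $\sigma$, which implies Assumption 2.

**Theorem 2.** Put $M_0=1/(\rho\sqrt\kappa)=(G^2/(L\Delta\rho^2))^{1/3}\ge1$, and take

$$\beta=\frac L{M_0\,\mathrm{polylog}},\qquad a=\frac G{M_0\,\mathrm{polylog}}.$$

Every possible record is $G$-Lipschitz and $L$-smooth. The gap is at most $\Delta$, because $\kappa G^2/(M_0L)=\Delta$. Finally, $G^2/M_0^2=(GL\Delta\rho^2)^{2/3}$. ∎

## E Proof of Theorem 3 (Privacy and Convergence of Gated-SGD)

**Sensitivity.** Consider two batches that differ in one record. Each common weight changes by at most $2/b$. Hence $|W-W'|\le3$, and the weight vectors, indexed by the union of the batches, satisfy $\|w-w'\|_1\le4$.

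Suppose $W,W'\ge b/2$. Then some common record has positive weight in both batches. Two gradients of positive weight in one batch each lie within $\tau$ of more than half of the batch, so they are within $2\tau$ of each other. All gradients of positive weight in either batch are thus within $2\tau$ of one point. Since $\|w/W-w'/W'\|_1\le16/b$,

$$\|\hat g-\hat g'\|\le32\tau/b.\tag{14}$$

By the Gaussian mechanism [19, Theorem 3.22], the two noisy averages are $(\varepsilon_0,e^{-\iota})$-close, where $\varepsilon_0=O(\tau\sqrt\iota/(b\sigma_\omega))<1$.

**One round.** Fix two neighboring datasets of a client and a point $x$, and put $q=b/m$. Let $\mathcal S_0$ be a uniform batch of common records. Obtain $\mathcal S_1$ and $\mathcal S_1'$ by replacing one random member with the two versions of the differing record.

On the two datasets, any statistic of a uniform batch has laws $P=(1-q)P_0+qP_1$ and $P'=(1-q)P_0+qP_1'$. Suppose $P_0,P_1,P_1'$ are pairwise $(\epsilon,\delta_1)$-close with $\epsilon\le1$. Then

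$$P(E)-P'(E)\le q(e^\epsilon-1)\min\{P_0(E),P_1'(E)\}+\delta_1\le2q\epsilon P'(E)+\delta_1,\tag{15}$$

and symmetrically. For the test, (15) applies with $\epsilon=1$ and $\delta_1=0$. So the abort probabilities $p,p'$ are within a factor $1+2q$ of each other, and so are $1-p$ and $1-p'$. Considering $p\le1/4$ and $p>1/4$ separately gives

$$\log\frac p{p'}\le2q,\qquad\log\frac{1-p}{1-p'}\le8qp.\tag{16}$$

Call $x$ *good* if $\mathbb EW(\mathcal S_0)\ge5b/8$. Azuma's inequality for sampling without replacement gives

$$\Pr\big(|W(\mathcal S_0)-\mathbb EW(\mathcal S_0)|\ge t\big)\le2e^{-t^2/(18b)}.$$

Since $b\ge C\iota$, there are two possibilities.

- If $x$ is good, all three coupled batches have $W\ge b/2$ except with probability $e^{-\iota}$. By (14) and (15), the two releases are $(\varepsilon_1,2e^{-\iota})$-close, where $\varepsilon_1=2q\varepsilon_0$.
- If $x$ is not good, the test passes with probability at most $2e^{-\iota}$ on either dataset.

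**Composition.** Two $(\varepsilon_1,\delta_1)$-close laws can each be changed by at most $\delta_1$ in total variation so that they become $(\varepsilon_1,0)$-close [19, Lemma 3.17]. Make this change at good points. At other points, replace both releases by a constant. The test and the release use independent batches, so each transcript law changes by at most $2Te^{-\iota}$ in total variation.

Consider the log-likelihood ratio of the modified transcripts. By Azuma's inequality, the releases contribute $O(T\varepsilon_1^2+\varepsilon_1\sqrt{T\iota})$ except with probability $e^{-\iota}$. Our choice of $\sigma_\omega$ gives $\varepsilon_1\sqrt{T\iota}=O(\varepsilon/C)$, so this contribution is at most $\varepsilon/2$.

For the tests, let $p_t$ be the abort probability in round $t$. The process that equals $\prod_t(1-p_t)^{-1}$ while the tests pass, and zero after an abort, is a nonnegative martingale with mean one. By Ville's inequality, the sum of $p_t$ over passed tests is at most $\iota$ except with probability $e^{-\iota}$. By (16), the tests then contribute at most $10q\iota\le\varepsilon/2$.

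The original transcript laws are therefore close with parameters $\varepsilon$ and $2e^{-\iota}+2(1+e)Te^{-\iota}\le\delta$.

**Convergence.** Assumption 2 gives $\|\nabla f_{ij}-\nabla f_i\|\le\sigma\sqrt{1+\log m}$. So every weight equals one, and $\hat g$ is the batch mean. An abort requires $\mathrm{Lap}(3)\le-b/4$. This is independent of the batches and the Gaussian noise, and it happens in some round with probability at most $nTe^{-b/12}\le\alpha$.

Conditionally on no abort, the method is SGD with unbiased gradients of variance at most $V=(\sigma^2/b+d\sigma_\omega^2)/n$. For $\gamma\le1/L$, smoothness gives

$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\frac\gamma2\mathbb E\|\nabla f(x^t)\|^2+\frac{L\gamma^2V}2.$$

Sum over $t$ and take $\gamma=\min\{1/L,\sqrt{2\Delta/(LVT)}\}$. This yields

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2L\Delta}T+2\sqrt{\frac{2L\Delta V}T}.$$

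Substituting $\sigma_\omega$ completes the proof. ∎
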